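# PAC-Learning Prolog clauses from wrong background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of Prolog clauses consults a database of background facts, and real databases contain mistakes. Gennaro (1994) modeled these mistakes as attribute noise and concluded that they are very hard to handle. We study them directly.

The database has $N$ constants and predicates of bounded arity. It differs from the truth in $t$ facts chosen by an adversary, and the examples are labeled according to the truth. The learner runs in polynomial time, may output any efficiently evaluable hypothesis, and must reach any prescribed accuracy under any distribution. For function-free programs, and stating the bounds for fixed accuracy and confidence, we prove the following.

- Non-recursive programs with boundedly many literals per clause are learnable from a number of examples that is polynomial in $t$ and the program size, and logarithmic in $N$.
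- For boundedly many non-recursive clauses of bounded locality there is a dichotomy. The same kind of bound holds if every locale is *anchored*, a syntactic condition that covers determinate clauses of constant depth. If one locale, in reduced form, is not anchored, then even $N^{1-\eta}$ times a polynomial is too few examples for every $\eta>0$, unless DNF is learnable.
- Anchored linear recursive programs of bounded size are learnable from $2^{O(\sqrt{\log N\log t})}$ examples. This gives a second dichotomy, for a unary predicate with one linear recursive clause whose body is connected and repeats no predicate.

The result on recursion rests on a new algorithm that learns the vertices reachable from a root in a directed graph with $t$ wrong edges.

**Keywords:** Inductive Logic Programming, PAC-learning, errors in the background knowledge, theory revision.

## 1 Introduction

Inductive Logic Programming (ILP) infers a logic program from labeled examples and a database of background facts. Its classical learnability theorems take the database to be correct. Suppose instead that a few facts are wrong and that we do not know which. One wrong fact may affect most of the examples, so the damage cannot be treated as a small rate of noise.

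There are two obvious remedies. We can try every way of correcting $t$ facts. This takes only $O(t\log N)$ extra examples, but $N^{\Theta(t)}$ time. Or, for the classes considered here, we can discard the database and learn the relevant tables from scratch. This takes polynomial time, but polynomially many examples in $N$, which defeats the purpose of background knowledge. This paper asks which programs can be learned both quickly and from few examples.

### 1.1 Previous and new results

The closest earlier work is the following.

1. With a correct database, Džeroski, Muggleton and Russell [7] and Cohen [3] proved learnability results for determinate and local clauses. Gennaro [8] learned two classes under every distribution: local clauses with at most $k$ literals, and programs of $k$ local clauses.

2. Section 6.2 of [8] translates wrong facts into attribute noise. It then meets the impossibility results of Goldman and Sloan [9] and of Kearns and Li [14], and leaves the problem unsolved. There are practical systems for dirty databases [16], but a recent survey [4] still lists the assumption of perfect background knowledge as a major limitation.

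3. In *theory revision* the learner starts from a nearly correct theory. Mooney [15] bounded the sample size by counting revisions, and Greiner [11] showed that finding a good revision is intractable. Goldsmith, Sloan, Szörényi and Turán [10] gave efficient algorithms for some propositional classes, using membership and equivalence queries. Our notion of tolerance follows theirs, but we use random examples only.

The translation in (2) forgets that a wrong fact stays wrong, and so can be learned. Using this, we prove the following for predicates of bounded arity.

a. Non-recursive programs whose clauses have at most $k$ literals tolerate errors (Theorem 5).

b. Programs of $k$ local clauses tolerate errors if their locales are anchored. For reduced locales the converse holds unless DNF is learnable (Theorems 6 and 11). Under that assumption, the two classes of [8] behave differently.

c. Anchored linear recursive programs of bounded size need only $2^{O(\sqrt{\log N\log t})}$ examples (Theorem 8). For one linear recursive clause on a unary predicate, with a connected body and distinct predicates, we determine when such a bound is possible, again assuming that DNF is not learnable (Theorems 9 and 12).

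We are not aware of earlier results of this kind for first-order programs. Result (a) is simple, and the main algorithmic work is in (c).

Several ideas are borrowed. Greedy covering is due to Haussler [12]. Cutting a linear order into a few intervals is familiar from prediction on undirected graphs [13]. Anchoring resembles the hierarchical conditions for answering queries under updates [1], where constants are also tagged with variable names. Our linear program conditions on one vertex in the manner of Sherali and Adams [20], as has been done for directed Steiner trees [18]. Encoding a DNF in hidden data goes back to [17, 3].

### 1.2 Outline of the paper

Section 2 defines the model and the classes of programs. Section 3 treats non-recursive programs and Section 4 treats recursion. Section 5 contains the negative results. Section 6 lists open problems.

## 2 Preliminaries

Programs are definite and function-free, and a *database* is a set of ground facts. The number $N\ge2$ bounds both the number of constants and the number of background predicates. Background predicates have arity at most $a$. The target program $\mathcal P$ has at most $s$ literals and defines a predicate $q$ of arity $n$.

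The numbers $a,i,k$ are constants, and $O(\cdot)$ may depend on them. The notation $\tilde O(\cdot)$ hides a factor logarithmic in its argument. Logarithms are in base 2.

### 2.1 The learning problem

There is a true database $\mathcal B^*$ and a given database $\mathcal B$. A fact that belongs to exactly one of them is *wrong*. There are at most $t$ wrong facts, where $2\le t\le N^{a+1}$, and they are otherwise arbitrary. An example is a tuple $c$ of $n$ constants, and it is positive if $\mathcal P\wedge\mathcal B^*\vdash q(c)$.

**Definition 1** *An efficient learner receives $\mathcal B,t,s,\epsilon,\delta$ and independent labeled examples from an arbitrary distribution. It runs in time polynomial in $N,n,s,t,1/\epsilon,\log(1/\delta)$. With probability at least $1-\delta$ it outputs a hypothesis, evaluable in polynomial time, whose error is at most $\epsilon$.*

The learner need not recover $\mathcal P$ or $\mathcal B^*$. Some dependence on $t$ is unavoidable, since under $q(X)\leftarrow p(X)$ the errors can label $\min(t,N)$ examples in every possible way.

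**Definition 2** *A class of programs is **tolerant** if it has an efficient learner whose sample size is polynomial in $t,s,\log(Nn),1/\epsilon,\log(1/\delta)$.*

*A class is **fragile** if the following holds for every $\eta>0$. An efficient learner that uses $N^{1-\eta}\mathrm{poly}(t,s,n)$ examples at $\epsilon=\delta=1/20$ would yield a polynomial-time PAC algorithm for DNF, with unrestricted hypotheses.*

No such algorithm for DNF exists if random $K$-SAT formulas are hard to refute in the sense of [5], or if local pseudorandom generators of every polynomial stretch exist [6].

### 2.2 The classes of programs

**Keys:** A background predicate may have declared *keys*. A key is a set of argument positions on which no two distinct true facts agree. The set of all positions is always a key.

We may assume that $\mathcal B$ obeys the keys too. While two of its facts agree on a key, delete both. At least one of them was wrong, so the number of errors does not grow.

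**Locales:** A *locale* $\lambda$ consists of a tuple of at most $ai$ *head variables*, with repetitions allowed, and a body of at most $i$ constant-free background literals. We say that $\lambda(c)$ holds in a database if some substitution sends the head tuple to $c$ and the body into the database.

A *clause over* a set $\mathcal L$ of locales has head $q(X_1,\dots,X_n)$. Its body is a conjunction of any number of *copies* $\lambda(X_{j_1},\dots,X_{j_h})$ with $\lambda\in\mathcal L$. Taking all locales gives the clauses of constant locality of [3, 8].

**Reduced locales:** A locale is *reduced* if it has these two properties.

- (R1) No two distinct literals with the same predicate have the same variables in the positions of a key.
- (R2) Every map of the variables to themselves that fixes the head variables and sends literals to literals is a permutation.

Over databases that obey the keys, every locale is equivalent to a reduced one. We unify two literals that violate (R1), or apply a map that violates (R2). Each step removes a variable, so the process ends.

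**Anchored locales:** For a set $V$ of variables, let $\mathrm{cl}(V)$ be its smallest superset with this property: if it contains the variables in a key of some literal, then it contains all the variables of that literal. Let $D$ be the closure of the head variables. Variables outside $D$ are *open*.

The literals with open variables fall into *blocks*, which are their connected components under sharing an open variable. The *interface* $I(\kappa)$ of a block $\kappa$ is the set of its variables that lie in $D$. The locale is *anchored* if
$$I(\kappa)\subseteq \mathrm{cl}(\mathrm{vars}(A))\qquad\text{for every block }\kappa\text{ and every literal }A\in\kappa .$$

**Example 1** Let $X$ be the only head variable. The locale $bought(X,Y)\wedge returned(X,Y)$ is anchored. The locale $parent(X,Y)\wedge rich(Y)$ is not. The locale $father(X,Y)\wedge rich(Y)$ is anchored if the child is a key of $father$, because $Y$ then determines $X$.

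**Example 2** Consider a determinate clause of constant depth in which the inputs of each literal contain a declared key. Each literal, together with the literals that compute its inputs, forms a locale of constant size. The clause is equivalent to the conjunction of these locales. They have no open variables, so they are anchored.

**Anchored linear programs:** Such a program may define several predicates, all of arity at most $a$, and may be recursive. Each clause is constant-free and contains at most one *call* to a defined predicate. Each background literal contains all the variables of the head, or all the variables of the call. A clause without a call is regarded as calling the 0-ary atom $true$, so it meets this condition automatically.

**Example 3** This program is anchored and linear:
$$infected(X)\leftarrow seed(X),\qquad infected(X)\leftarrow met(X,Y)\wedge susceptible(X)\wedge infected(Y).$$

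## 3 Non-recursive programs

### 3.1 Reducing the problem to a covering one

Let $\mathcal G$ be a family of at most $M$ efficiently evaluable *tests* on examples. It may depend on $\mathcal B$ but not on the sample. Suppose that, for every sample with a positive example, we can find a test that rejects all the negative examples and accepts a fraction $1/r$ of the positive ones.

We remove the accepted examples and repeat. On a sample of size $m$, after at most $r\ln m+1$ rounds the union of the chosen tests is consistent. There are at most $(M+1)^{r\ln m+1}$ such unions. By Occam's razor [2], the result has error at most $\epsilon$ with probability $1-\delta$ once
$$\epsilon m\ge(r\ln m+1)\ln(M+1)+\ln(1/\delta).$$
This proves the following standard fact.

**Lemma 3** *If such a test can always be found in polynomial time, then $\tilde O((r\log M+\log(1/\delta))/\epsilon)$ examples suffice. In particular, they suffice if $\mathcal G$ can be listed in polynomial time and the target is a union of at most $r$ of its members.*

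For each predicate $p$, list all its possible facts in a fixed order in which those of $\mathcal B$ come first. A *segment* is a set of consecutive facts in one such list. Deleting $t_1$ facts from the initial part leaves at most $t_1+1$ segments. Inserting $t_2$ facts adds $t_2$ singletons. Hence:

**Lemma 4** *There are at most $N^{2a+1}$ segments, all computable from $\mathcal B$. The true facts of each predicate form a union of at most $t+1$ of them.*

### 3.2 Clauses with at most $k$ literals

Regard each segment as a new predicate whose extension is known. Let $\mathcal G$ consist of all clauses for $q$ with at most $k$ body literals over these predicates. Up to renaming there are $(Nn)^{O(1)}$ of them. Each body has at most $ak$ variables, so each clause can be evaluated in polynomial time.

In a target clause, replace each predicate by the union given by Lemma 4, and distribute. The clause, evaluated on $\mathcal B^*$, becomes a union of at most $(t+1)^k$ members of $\mathcal G$. Lemma 3 now gives our first result.

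**Theorem 5** *Non-recursive definitions of $q$ with at most $k$ background literals per clause are tolerant. They are efficiently learnable from $\tilde O((s\,t^k\log(Nn)+\log(1/\delta))/\epsilon)$ examples.*

### 3.3 Programs of $k$ local clauses

A local clause can be arbitrarily long, so distributing is now too expensive. We cover the negative examples instead. Fix an anchored locale $\lambda$ and put $t'=i2^it$. We show that the tuples on which $\lambda$ is false form a short union of known tests.

**Removing the blocks:** Let $U=\mathcal B\cup\mathcal B^*$. For a block $\kappa$, let $\kappa^{\mathcal B}$ and $\kappa^*$ be the sets of values of $I(\kappa)$ at which $\kappa$ can be satisfied in $\mathcal B$ and in $\mathcal B^*$. Call a tuple of values *relevant* if it extends to a substitution that sends the whole body of $\lambda$ into $U$. Let $\tilde\kappa$ agree with $\kappa^*$ on the relevant tuples and with $\kappa^{\mathcal B}$ on the others.

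We claim that $\tilde\kappa$ and $\kappa^{\mathcal B}$ differ on at most $t'$ tuples. Such a tuple is relevant, and $\kappa$ is satisfiable there in exactly one of the two databases. The satisfying substitution therefore sends some $A\in\kappa$ to a wrong fact $f$. The open variables of $\kappa$ occur nowhere else, so this substitution extends to one that sends the whole body into $U$.

The pair $(A,f)$ fixes the variables of $A$. Their closure is reached in at most $i$ steps. Each step has at most two outcomes, because at most two facts of $U$ share a key value. Since $\lambda$ is anchored, the closure contains $I(\kappa)$. So each of the at most $it$ pairs $(A,f)$ accounts for at most $2^i$ tuples, which proves the claim.

Next, $\lambda(c)$ holds in $\mathcal B^*$ if and only if $c$ extends to values for $D$ such that

- the literals outside the blocks are in $\mathcal B^*$, and
- each interface tuple is in its $\tilde\kappa$.

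Indeed, a witness in $\mathcal B^*$ makes every interface tuple relevant, which gives one direction. Conversely, $\tilde\kappa\subseteq\kappa^{\mathcal B}\cup\kappa^*$, so such values extend to a substitution into $U$. The interface tuples are then relevant, and hence lie in the sets $\kappa^*$.

We may thus replace each block by one literal on $I(\kappa)$, with given extension $\kappa^{\mathcal B}$ and true extension $\tilde\kappa$.

**Certifying failure:** All remaining variables are in $D$. So the literals can be ordered so that each has a key made of head variables and variables of earlier literals.

The *table* of a literal maps each value of this key to the unique matching fact, or to $\bot$ if there is none. The given and true tables differ on at most $t'$ arguments. Order the arguments. A *piece* is either the given table restricted to an interval of arguments, or one argument paired with an arbitrary fact or with $\bot$. There are $N^{O(1)}$ pieces, and the true table is a union of at most $2t'+1$ of them.

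A choice of one piece per literal defines a test on $c$. Bind the head variables to $c$, and look up the literals in order, extending the bindings.

- Accept if a lookup returns $\bot$, or if a binding clashes with an earlier one.
- Reject if an argument falls outside its piece, or if all lookups succeed.

If the pieces belong to the true tables, acceptance implies that $\lambda(c)$ is false. If $\lambda(c)$ is false, some choice of such pieces follows the true evaluation up to its failure, and accepts. So $\neg\lambda$ is a union of at most $(2t'+1)^i$ tests, from a family of size $N^{O(1)}$ computable from $\mathcal B$.

**The whole program:** An example is negative when each clause has a false copy. The negative examples therefore form a union of at most $(s(2t'+1)^i)^k$ conjunctions of at most $k$ tests. There are $(Nn)^{O(1)}$ possible conjunctions. We apply Lemma 3 with the labels exchanged.

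**Theorem 6** *If every locale in $\mathcal L$ is anchored, then programs of at most $k$ clauses over $\mathcal L$ are tolerant. They are efficiently learnable from $\tilde O((s^kt^{ik}\log(Nn)+\log(1/\delta))/\epsilon)$ examples. This includes programs of $k$ determinate clauses of constant depth with declared keys.*

## 4 Recursive programs

With recursion a proof can use arbitrarily many facts, and Section 3 no longer applies. The heart of the matter is a problem on graphs.

### 4.1 Learning a reachable set

We are given a directed graph $G$ with $\nu$ vertices, and the examples are vertices. The target is an unknown set $R$ with two properties.

- At most $t$ edges leave $R$.
- There are at most $\tau$ *sources* in $R$, and every vertex of $R$ can be reached from a source by a path inside $R$.

For instance, let $R$ be the set reachable from a root in a graph that differs from $G$ in $t$ edges. Every edge of $G$ that leaves $R$ is wrong. As sources we take the root and the reachable heads of the missing edges.

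Our tests are the sets $g_{y,C}$ of vertices reachable from $y$ without using an edge of $C$, where $|C|\le2t$. Thus $\log M=O(t\log\nu)$. A minimum cut separating the negative examples from a source may cut off the positive examples too, so the cut has to be chosen with more care.

**The linear program:** There are nonnegative variables $\sigma_u$ and $z_u$ for each vertex $u$, a variable $x_e$ for each edge $e$, and a variable $x_{y,e}$ for each vertex $y$ and edge $e$. The constraints are as follows.

1. We have $\sum_u\sigma_u\le\tau$, $\sum_ex_e\le t$ and $z_u\le1$. For every edge $e=(u,u')$ we have $z_{u'}\ge z_u-x_e$.
2. For each $y$, we have $x_{y,e}\le x_e$ and $\sum_ex_{y,e}\le tz_y$. Every path from $y$ to a negative example has length at least $z_y$ under the lengths $x_{y,e}$.
3. For each positive example $v$ there is a unit flow into $v$. At most $\sigma_u$ of it starts at $u$, and at most $z_u$ of it visits $u$, endpoints included.

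With distance labels and flow variables, this program has polynomial size. It is feasible: let $\sigma$, $z$ and $x$ be the indicators of the sources, of $R$ and of the edges leaving $R$, and put $x_{y,e}=z_yx_e$. We take any solution.

**The candidate tests:** Call $y$ *live* if $z_y\ge1/(2\nu)$. For a live $y$, give the edges the lengths $\ell_y(e)=x_{y,e}/z_y$. These sum to at most $t$, and every negative example is at distance at least 1 from $y$.

Consider the vertices at distance at most $\theta$ from $y$, for $\theta$ uniform in $[1/2,1)$. An edge $e$ leaves this ball with probability at most $2\ell_y(e)$. So for some $\theta$, the set $C_y$ of edges leaving the ball has size at most $2t$. We find it by trying all the balls.

The test $g_y=g_{y,C_y}$ is contained in the ball, so it rejects every negative example. The algorithm returns the $g_y$ that accepts the most positive examples.

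For the analysis fix $K\ge4$. The *hazard* of an edge $e=(u,u')$ with $u$ live is $x_e/z_u$. A path is *safe* if all its vertices are live and the hazards of its edges sum to at most $1/(2K)$. The *children* of $y$ are the live heads of the edges in $C_y$.

**Few tests cover the safe paths from one vertex:** Let
$$L=\lfloor\log(2\nu)/\log(K/2)\rfloor .$$
We claim that if a safe path leads from $y$ to $v$, then $v\in g_{y'}$ for some descendant $y'$ of $y$ at depth at most $L$. Depth zero is allowed.

By constraint 1, crossing an edge multiplies $z$ by at least one minus its hazard. So along a safe path, $z$ never falls below half of an earlier value.

If the path uses no edge of $C_y$, then $v\in g_y$. Otherwise, let $y'$ be the head of the first such edge. It lies outside the ball, so the part of the path up to $y'$ has $\ell_y$-length greater than $1/2$. If every edge of this part had a tail $u$ with $z_u\le Kz_y$, its length would be at most
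$$\sum_e \frac{x_e}{z_y}\le K\sum_{e=(u,u')}\frac{x_e}{z_u}\le\frac12 .$$
So some tail has $z_u>Kz_y$, and therefore $z_{y'}\ge(K/2)z_y$.

The rest of the path is safe, and we repeat the argument from the child $y'$. Since $z$ stays between $1/(2\nu)$ and 1, we move to a child at most $L$ times. This proves the claim. Note that $y$ has at most $2(2t)^L$ descendants at depth at most $L$.

**One vertex has safe paths to many positive examples:** Give each vertex the weight
$$\omega(y)=\sigma_y+2K\sum_{e\text{ into }y}x_e .$$
The total weight is at most $\tau+2Kt$. For a positive example $v$, let $Y_v$ be the set of vertices with a safe path to $v$. We claim that $\omega(Y_v)\ge1/2$.

Decompose the flow into $v$ and discard its cycles. This gives a random simple path $P$ ending at $v$. It starts at $u$ with probability at most $\sigma_u$, and it visits $u$ with probability at most $z_u$. By a union bound, all its vertices are live with probability at least $1/2$.

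Suppose they are. If $P$ is safe, it starts in $Y_v$. Otherwise take its shortest suffix of total hazard greater than $1/(2K)$. Every proper suffix of this one is safe, so the head of each of its edges lies in $Y_v$. In both cases
$$1\le \mathbf 1[P\text{ starts in }Y_v]+2K\sum_{e=(u,u')\in P,\ u\text{ live},\ u'\in Y_v}\frac{x_e}{z_u}.$$
The right side is nonnegative for every $P$, and an edge $(u,u')$ lies on $P$ with probability at most $z_u$. Taking expectations gives $1/2\le\omega(Y_v)$.

**Conclusion:** Averaging with the weights $\omega$, some $y$ belongs to $Y_v$ for a fraction at least $1/(2(\tau+2Kt))$ of the positive examples. The tests of its descendants cover all of these. So one test accepts a fraction $1/r$ of the positive examples, where
$$r=4(\tau+2Kt)(2t)^L .$$
Put $\rho=\sqrt{\log(2\nu)\log(2t)}$ and $K=2^{\rho+1}$. Then $(2t)^L\le2^\rho$ and $r\le16(\tau+t)4^\rho$. Lemma 3 gives the following.

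**Theorem 7** *Let $G$ be a known directed graph on $\nu$ vertices. Let $R$ be a set with at most $t$ outgoing edges, each of whose vertices is reachable inside $R$ from one of at most $\tau$ sources. Then $R$ is PAC-learnable in polynomial time, under any distribution, from*
$$\tilde O\Big(\big(t(\tau+t)\,4^{\sqrt{\log(2\nu)\log(2t)}}\log\nu+\log(1/\delta)\big)/\epsilon\Big)$$
*examples.*

### 4.2 Anchored linear programs

Let $\mathcal P$ be an anchored linear program with at most $k$ clauses, each with at most $k$ background literals. In this subsection an *atom* is a ground atom of a defined predicate, or $true$. An *instance* is a ground instance of a clause.

**The graph:** From $\mathcal P$ and $\mathcal B$ we build a graph with $N^{O(1)}$ vertices.

- Each atom $h$ gives three vertices and two edges, $h^-\to h\to h^+$.
- There is an edge $b^+\to h^-$ if some instance has call $b$, head $h$, and all its background facts in $\mathcal B$.
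- There is an *entry vertex* for each atom $b$, each clause, and each choice of one segment per background literal of that clause. It has an edge to $h^-$ if some instance of the clause has call $b$, head $h$, and its background facts in the chosen segments.

**The target set:** Call an atom *suspect* if it is the head of an instance in which a literal containing all the head variables becomes a wrong fact. Do the same with the call in place of the head. The wrong fact, the literal and the choice of head or call determine the atom. So there are at most $2k^2t$ suspects. Because $\mathcal P$ is anchored, an instance whose head and call are both non-suspect contains no wrong fact.

Call an atom *valid* if it follows from $\mathcal P\wedge\mathcal B^*$. For each predicate, fix a decomposition of its true facts as in Lemma 4. Let $R$ consist of

- the vertices $h$ with $h$ valid;
- the vertices $h^-$ with $h$ valid or suspect;
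- the vertices $h^+$ with $h$ valid and not suspect;
- the entry vertices of valid suspects whose segments all come from the fixed decompositions.

The label of an example $c$ says whether the vertex $q(c)$ is in $R$.

**Few edges leave $R$:** An entry vertex in $R$ points only to vertices $h^-$ with $h$ valid. Consider next an edge $b^+\to h^-$ with $b^+\in R$. Either $h$ is suspect, or the instance has no wrong fact and $h$ is valid. In both cases $h^-\in R$. So an edge that leaves $R$ is $h^-\to h$ or $h\to h^+$ for a suspect $h$, and there is at most one for each suspect.

**Few sources suffice:** Take as sources $true^-$, the vertices $h^-$ of the suspects, and the entry vertices in $R$. There are $O(t^{k+1})$ of them.

We show by induction on proof length that $h^-$ is reachable inside $R$ for every valid $h$. This is clear if $h$ is suspect or is $true$. Otherwise consider the last instance in a shortest proof of $h$, and let $b$ be its call. If $b$ is suspect, an entry vertex in $R$ points to $h^-$. If not, the facts of the instance are in $\mathcal B$, and we use the path $b^-\to b\to b^+\to h^-$. The vertices $h$ and $h^+$ that belong to $R$ are then reached from $h^-$.

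**Finding the program:** The learner does not know $\mathcal P$, but there are only $N^{O(1)}$ candidates. It runs the algorithm of Section 4.1 on the graph of each one, skips the infeasible linear programs, and keeps the best test. Every test produced rejects all the negative examples, and we still have $\log M=O(t\log N)$.

Since $2\le t\le N^{a+1}$, fixed powers of $t$ and of $\log N$ are at most $2^{O(\sqrt{\log N\log t})}$. We have proved the following.

**Theorem 8** *Anchored linear programs with at most $k$ clauses, each with at most $k$ background literals, are efficiently learnable from*
$$\tilde O\Big(\big(2^{O(\sqrt{\log N\log t})}+\log(1/\delta)\big)/\epsilon\Big)$$
*examples.*

For each fixed $\eta>0$, the main term is at most $N^\eta t^{O(1/\eta)}$. This is weaker than tolerance, which we do not claim for these programs.

### 4.3 One recursive clause

Consider the program $\mathcal P_\phi$ given by
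$$q(X)\leftarrow base(X),\qquad q(X)\leftarrow\phi\wedge q(Y).$$
Here $\phi$ is a fixed conjunction of constant-free background literals of positive arity. Its predicates are distinct, differ from $base$, and have no declared keys. Join two variables if they occur in a common literal of $\phi$. We assume that this graph is connected and contains $X$ and $Y\neq X$.

A *separator* is a set of variables that meets every path from $X$ to $Y$, endpoints included. Suppose that the variables of each literal form a separator. We rewrite $\mathcal P_\phi$ as an anchored linear program.

Choose a minimal separator inside each literal, and add $\{X\}$ and $\{Y\}$ to this collection. All its members are cliques. For a member $S$, let $\Lambda(S)$ be the set of variables reachable from $X$ while avoiding $S$. By minimality, $S$ is the set of outside neighbors of $\Lambda(S)$, except that $\Lambda(\{X\})=\emptyset$. So $\Lambda(S)$ determines $S$.

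**The separators are nested:** If $S$ misses $\Lambda(S')$, then $\Lambda(S')\subseteq\Lambda(S)$. So if neither of $\Lambda(S),\Lambda(S')$ contains the other, there is some $Z\in S\cap\Lambda(S')$, and $S'$ meets $\Lambda(S)$. Being a clique, $S'$ then lies in $\Lambda(S)\cup S$.

By minimality, some path from $Z$ to $Y$ meets $S$ only in $Z$. It avoids $\Lambda(S)$, since $S$ is a separator. Hence it avoids $S'$. As $Z\in\Lambda(S')$, this contradicts the fact that $S'$ is a separator.

We can therefore list the members as $S_1=\{X\},\dots,S_d=\{Y\}$, with the sets $\Lambda_j=\Lambda(S_j)$ strictly increasing. The sets $\Lambda_j\cup S_j$ increase as well.

**The new program:** The *stage* of a literal is the largest $j$ such that the literal misses $\Lambda_j$. Let $\phi_j$ be the conjunction of the literals of stage $j$. With $q_1=q$, replace the recursive clause by
$$q_j(S_j)\leftarrow\phi_j\wedge q_{j+1}(S_{j+1})\quad(j<d),\qquad q_d(Y)\leftarrow\phi_d\wedge q(Y).$$

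For $j<d$, a literal of stage $j$ meets $\Lambda_{j+1}$, so its variables lie in $\Lambda_{j+1}\cup S_{j+1}$. The same is then true of all the variables of clause $j$. Also, the variables of clause $j'$ miss $\Lambda_{j'}$. A variable that occurs in clauses $j<j'$ thus belongs to $S_{j+1},\dots,S_{j'}$. So unfolding the new clauses gives back the old one.

It remains to check anchoring. A literal of stage $j$ contains some $S_l$. We cannot have $l<j$, because $\Lambda_j$ would then meet $S_l$. If $l>j$, then $S_l$ lies in $\Lambda_{j+1}\cup S_{j+1}$ and misses $\Lambda_{j+1}$, so $S_l=S_{j+1}$ by minimality. The literal therefore contains the variables of the head or those of the call.

**Theorem 9** *Let $\phi$ be as above. If the variables of every literal of $\phi$ form a separator, then $\mathcal P_\phi$ is efficiently learnable with the sample size of Theorem 8.*

## 5 Limits on learning from a wrong database

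### 5.1 Hiding a DNF in the errors

Suppose we are given numbers $v,w$ and points $\xi_1,\dots,\xi_Q\in\{0,1\}^v$. An *encoding* consists of the following, all built in polynomial time:

- a program of size and arity $\mathrm{poly}(v,w)$;
- a database $\mathcal B$ with $N\le Q\cdot\mathrm{poly}(v,w)$;
- examples $e_1,\dots,e_Q$.

For every DNF $F$ with $w$ terms, there must be a $\mathcal B^*$ within $\mathrm{poly}(v,w)$ errors of $\mathcal B$ under which each $e_\mu$ has label $F(\xi_\mu)$. We also allow the encoding to complement all the labels.

Suppose a class has encodings, and also has a learner that uses $N^{1-\eta}\mathrm{poly}(t,s,n)$ examples at $\epsilon=\delta=1/20$. For a large enough $Q=\mathrm{poly}(v,w)$, the learner uses at most $Q/20$ examples.

To predict $F$ at a random test point, draw $Q-1$ labeled points and insert the test point at a uniformly random position $\mu_0$. Build the encoding, and run the learner on the uniform distribution over $e_1,\dots,e_Q$. If the index $\mu_0$ is drawn, give up. Otherwise predict from the value of the hypothesis on $e_{\mu_0}$.

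Compare this with a run in which all the labels are available. The $Q$ points are independent and identically distributed, so $\mu_0$ is independent of that run. It is drawn with probability at most $1/20$. The hypothesis is wrong on it with probability at most $\epsilon+\delta$. We therefore predict $F$ with error at most $3/20$ under every distribution. By boosting [19], such a predictor gives a polynomial-time PAC algorithm.

**Lemma 10** *A class that has encodings is fragile.*

In the encodings below, the errors affect only the facts that record a hidden set $H$. We may build $\mathcal B$ with $H$ empty, or with $H$ as large as possible. So the results hold even if all wrong facts are missing, or if all are spurious. They also hold when the learner is told the program.

### 5.2 Locales that are not anchored

Let $\lambda$ be reduced and not anchored. Choose a block $\kappa$ and a literal $A\in\kappa$ such that $W=\mathrm{cl}(\mathrm{vars}(A))$ misses some variable $V\in I(\kappa)$.

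Let $E$ be a relation between *rows* $\alpha$ and *columns* $\beta$, and let $H$ be a set of columns. We build a database and tuples $c_\alpha$ such that
$$\lambda(c_\alpha)\text{ holds}\iff(\alpha,\beta)\in E\text{ for some }\beta\in H. \tag{1}$$

**The database:** The substitution $\theta_{\alpha\beta}$ sends each variable $Z$ to a constant that records

- the name $Z$, which we call its *tag*;
- the row $\alpha$, if $Z\notin W$;
- the column $\beta$, if $Z\notin D$.

The image $c_\alpha$ of the head tuple depends only on $\alpha$. The fact $A\theta_{\alpha\beta}$ depends only on $\beta$, and we include it when $\beta\in H$. For each other literal $B$, we include $B\theta_{\alpha\beta}$ for all $(\alpha,\beta)\in E$.

This database obeys the keys. Facts that come from different literals cannot agree on a key, by the tags and (R1). Suppose two facts from the same literal agree on a key. If the key has a variable outside $W$, their rows are equal. If not, the whole literal lies in the closed set $W$, and the row is not recorded. The same argument with $D$ applies to the columns, so the two facts coincide.

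**Proof of (1):** From right to left, $\theta_{\alpha\beta}$ is a witness.

Conversely, take a witness $\theta$ for $c_\alpha$. Sending each variable to the tag of its image fixes the head variables and sends literals to literals. By (R2) this map is a permutation, so it permutes the literals. Composing $\theta$ with its inverse, we may assume that each variable is sent to a constant with its own tag. Each literal is then sent to one of the facts that it generated.

All the literals of $\kappa$ record the same column $\beta$, since they are connected through open variables. Because $A\in\kappa$, we have $\beta\in H$.

Every variable of $D\setminus W$ records the row $\alpha$. This is true of the head variables. Any other such variable entered $D$ through a key of some literal. That key contains an earlier variable outside $W$, because $W$ is closed. The two variables record the same row, and induction applies.

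Finally, some literal of $\kappa$ contains $V$, and it is not $A$. Its fact records both $\alpha$ and $\beta$, so $(\alpha,\beta)\in E$. This proves (1).

**The encoding:** The rows are the pairs $(\mu,j)$ with $\mu\le Q$ and $j\le w$. The columns are the pairs $(j,l)$, where $l$ is one of the $2v$ Boolean literals. Relate $(\mu,j)$ to $(j,l)$ when $l$ is false at $\xi_\mu$. Let $H$ consist of the pairs $(j,l)$ such that $l$ occurs in term $j$ of $F$.

By (1), $\lambda(c_{(\mu,j)})$ holds exactly when term $j$ is false at $\xi_\mu$. Take one clause made of $w$ copies of $\lambda$ on disjoint variables, and put $e_\mu=(c_{(\mu,1)},\dots,c_{(\mu,w)})$. The label of $e_\mu$ is $\neg F(\xi_\mu)$. There are at most $2vw$ errors and $O(Qvw^2)$ constants.

Lemma 10 and Theorem 6 now give the first dichotomy.

**Theorem 11** *Let $k\ge1$, and let $\mathcal L$ be a finite set of reduced locales. If all of them are anchored, then programs of at most $k$ clauses over $\mathcal L$ are tolerant. Otherwise they are fragile, already for $k=1$.*

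By Example 1, single clauses of locality 2 are fragile.

### 5.3 Recursive clauses

Return to $\mathcal P_\phi$. Suppose that the set $W$ of variables of some literal $A$ is not a separator. In particular, $X,Y\notin W$.

**The forest:** For each point $\xi_\mu$ we build a tree whose root has label $\top$. For each $j\le w$, a path hangs from the root. Its vertices are labeled $(j,l)$, one for each Boolean literal $l$ that is false at $\xi_\mu$. The path ends in one more vertex, an unlabeled leaf.

Let $H$ contain $\top$ and the pairs $(j,l)$ such that $l$ does not occur in term $j$. Then $F(\xi_\mu)=1$ exactly when some path from the root to a leaf has all its labels in $H$.

**The database:** The predicate $base$ holds at the leaves. For an edge $e$ from $u$ to its child $u'$, let $\theta_e$ send $X$ to $u$ and $Y$ to $u'$. It sends the variables of $W$ to the label of $u$, and all other variables to $e$. Include $B\theta_e$ for every edge $e$ and every literal $B\ne A$. For each $\beta\in H$, include the fact obtained from $A$ by setting all its variables to $\beta$.

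We claim that $\phi$ is satisfiable with $X=u$ and $Y=u'$ if and only if $u'$ is a child of $u$ and the label of $u$ is in $H$. The substitution $\theta_e$ proves one direction.

For the other, the predicates are distinct, so a witness sends each $B\neq A$ to $B\theta_e$ for some edge $e$. If two literals share a variable outside $W$, their edges have the same tail. For the variable $Y$, this holds because a vertex has only one parent.

Follow a path from $X$ to $Y$ that avoids $W$. It shows that $u'$ is a child of $u$. Then follow a shortest path from $X$ to $W$. It shows that some variable of $W$ receives the label of $u$. Since $A$ is satisfied, this label is in $H$. The claim follows.

So $q$ holds at the root for $\xi_\mu$ exactly when $F(\xi_\mu)=1$. There are at most $2vw+1$ errors and $O(Qvw)$ constants. Lemma 10 and Theorem 9 give the second dichotomy.

**Theorem 12** *Let $\phi$ be as in Section 4.3: connected, constant-free, with distinct predicates and no declared keys. If the variables of every literal form a separator, then $\mathcal P_\phi$ is efficiently learnable with the sample size of Theorem 8. Otherwise it is fragile.*

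For example, $q(X)\leftarrow r(X,Y,Z)\wedge p(Z)\wedge q(Y)$ is fragile. Linearity is also needed in Theorem 8. Replace $p(Z)$ by $q(Z)$, and put in $base$ the leaves and the members of $H$. The same forest then gives an encoding.

### 5.4 A remark on fixed attribute noise

Section 6.3 of [8] lets an adversary who sees the examples hide a fraction $\gamma$ of each attribute. Theorem 6 there states that conjunctions remain learnable. For such an adversary this cannot hold at every accuracy, which is one more reason to work with the database directly.

Let the target be $x_1$ or $x_1\wedge x_2$. The positive examples are $(1,1)$ and the negative ones are $(0,0)$, except that $(1,0)$ has probability $\gamma/20$ within its class. The adversary hides both attributes of every $(1,0)$. It also hides both attributes of each example of the other class with probability $\gamma/20$.

The two targets then produce the same view. By Markov's inequality, the budget is respected with probability at least $9/10$. So for one of the two targets, the learner misclassifies $(1,0)$ with probability at least $9/20$, whatever its sample size.

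## 6 Final Remarks

Wrong background facts do not limit the accuracy that can be reached for the classes we have studied. They cost examples, and the cost depends on the shape of the clauses. If DNF is not learnable, Theorems 11 and 12 leave no middle ground. When $t$ and the program are small, the sample size is either subpolynomial in $N$ or at least $N^{1-o(1)}$.

Several questions remain.

**Open Problem 1** Are anchored linear programs tolerant? By Section 4.2, it would suffice to find the tests of Section 4.1 with $r=\mathrm{poly}(t,\tau,\log\nu)$.

**Open Problem 2** The program with recursive clause $ancestor(X,Y)\leftarrow parent(X,Z)\wedge ancestor(Z,Y)$ is not anchored, and our negative results do not cover it. Can directed reachability between arbitrary pairs be learned from $N^{o(1)}\mathrm{poly}(t)$ examples?

**Open Problem 3** Without a bound on the running time, a sample size linear in $t$ suffices. What are the best exponents of $t$ for efficient learners in Theorems 5 and 6?
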